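# ON THE NUMBER OF LINEAR PROGRAMS NEEDED TO CERTIFY A MAXIMUM OVER THE EFFICIENT SET

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Let $C$ be a $(p\times n)$-matrix of criteria, $X\subset R^n$ a polytope with efficient set $X_E$, and $Y=CX$ the outcome polytope. We are concerned with the problem

$$\max\{\varphi(Cx):x\in X_E\}.\tag{1.1}$$

Muu and Luc [11] showed that, for convex $\varphi$, an explicit penalty turns (1.1) into a convex maximization or convex-concave program whose nonconvexity lies in the outcome space. Such programs are solved by inner or outer approximation [3, 9], which learns about $Y$ through linear programs over $X$. To stop, these methods must certify that no point beats the incumbent.

Some instances have short certificates and others do not. Can one algorithm certify every instance with about as few linear programs as the best method for that instance? Guarantees of this type are known for approximating bicriteria curves [6] and for Lipschitz optimization [2]. Clarkson [5] finds a nearly smallest polytope between two explicitly given ones, but $Y$ is not given explicitly.

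In this paper we show that the answer is positive up to four criteria and negative from five on. Fix $p$, let $\varphi$ be Lipschitz, and let $Y$ contain a cube of side $\varepsilon$ after normalization. Suppose that some method certifies an upper bound $\alpha$ for the penalized problem with $m$ linear programs. We give a deterministic algorithm which, without knowing $m$, certifies the bound $\alpha+\varepsilon$ with $O(m^\rho\log(1/\varepsilon))$ linear programs.

| criteria | exponent $\rho$ attained | lower bound on $\rho$ |
|---|---|---|
| $p\le3$ | $1$ | |
| $p=4$ | every $\rho>1$ | |
| $p=5$ | $3/2$ | $3/2$ |
| $p\ge6$ | $(\lfloor p/2\rfloor+1)/2$ | $t/2$ whenever $t\ge3$ and $t(t+1)/2\le p+1$ |

The lower bounds hold for convex nondecreasing $\varphi$, against all methods that access $X$ only through linear programs in the outcome space. Our results concern certifying a bound rather than locating a maximizer, and only linear programs are counted. For $p\ge6$ the exact exponent is not determined here.

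The case $p=4$ rests on a density theorem for points and halfspaces in $R^4$, which lowers the exponent $3/2$ of Chan and Har-Peled [4] to any $\rho>1$. The related $n^{4/3}$ barrier for minimum spanning trees in $R^3$ was recently broken in [14]; that work is not used here.

## 2. CERTIFICATES AND A REWEIGHTING ALGORITHM

Let $Q=[0,1]^p$ and $Y\subset Q$. Let $\varphi$ be $1$-Lipschitz on $Q$ for the maximum norm; it need not be convex. Let $S$ be a nonempty compact set of row vectors with $\|\lambda\|_1\le1$. Both $\varphi$ and $S$ are known. Define

$$v(Y):=\max\{\varphi(y)-(g(\lambda)-\lambda y):y\in Y,\ \lambda\in S\},\qquad g(\lambda):=\max_{y\in Y}\lambda y.\tag{2.1}$$

For $S=\{0\}$ this is the maximum of $\varphi$ over $Y$.

To obtain (1.1), let $\varphi$ be $N$-Lipschitz and take $S=N\Lambda$. Here $\Lambda=\{\lambda:\lambda_i\ge1,\ \sum\lambda_i=M\}$ is Philip's simplex [12], with $M$ so large that every efficient outcome maximizes some $\lambda\in\Lambda$. Then (2.1) is the convex-concave program of [11]. Its value is that of (1.1), because an efficient $y'\ge y$ satisfies

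$$g(\lambda)-\lambda y\ge N\|y'-y\|_1\ge\varphi(y)-\varphi(y').$$

Dividing by $NM$ restores our normalization and only rescales $\varepsilon$.

A *query* is a linear program in $y\in Y$, possibly with auxiliary variables and further constraints, that is solvable for every nonempty polytope $Y\subset Q$. Its *answer* is an optimal solution together with a closed halfspace $H\supset Y$ such that the solution stays optimal when $Y$ is replaced by $H$. Duality provides such an $H$.

**Definition 2.1.** A *certificate of length $m\ge1$* for the bound $v(Y)\le\alpha$ consists of at most $m$ points of $Y$ and at most $m$ closed halfspaces containing $Y$, with the following property: $v(Y')\le\alpha$ for every nonempty polytope $Y'\subset Q$ that contains the points and lies in the halfspaces.

Any polytope between the points and the halfspaces of $m$ answers admits the same answers. Hence a correct method that asserts $v(Y)\le\alpha$ after $m$ queries holds a certificate of length $m$.

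**Definition 2.2.** A number $\rho\ge1$ is *admissible for $p$* if there is $c>0$ with the following property. Let $\mu,\nu$ be finitely supported probability measures on $R^{p+1}$ with $(\mu\times\nu)\{\langle x,a\rangle<0\}\ge\eta>0$. Then there are sets $U,V$ with $\mu(U),\nu(V)\ge c\eta^\rho$ and $\langle x,a\rangle<0$ on all of $U\times V$.

We use Rado's theorem [13]: a compactly supported probability measure on $R^d$ has a *centerpoint*, a point such that every closed halfspace containing it has measure at least $1/(d+1)$. It lies in the convex hull of the support.

Fix $\alpha$ and $0<\varepsilon\le1/2$. Put

$$\gamma:=1/\lceil20(2p+3)\varepsilon^{-2}\rceil,\qquad Q_\gamma:=Q\cap\gamma Z^p,\qquad Y^+:=Y+[-\gamma,\gamma]^p.$$

Let $S_\gamma\subset S$ be a $\gamma$-net for $\|\cdot\|_1$ with at most $(3/\gamma)^p$ elements. A *task* is a pair $(y,\lambda)\in Q_\gamma\times S_\gamma$ with $\varphi(y)>\alpha+\varepsilon/2$. Tasks are settled by objects of two kinds.

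- A point $z$ *settles* $(y,\lambda)$ if $\varphi(y)-\lambda(z-y)<\alpha+\varepsilon/2$. It is *valid* if $z\in Y$.
- An affine function $\ell$ *settles* $(y,\lambda)$ if $\ell(y)<0$. It is *valid* if $\ell\ge0$ on $Y^+$.

For each kind, settling is a relation $\langle x,a\rangle<0$ in $R^{p+1}$, where $x$ is $(1,z)$ or the coefficient vector of $\ell$.

One query *tests* an object. For $z$, minimize $\|y-z\|_\infty$ over $Y$. Either $z$ is returned, or the halfspace $H$ excludes $z$. For $\ell$, minimize $\ell$ over $Y$ and shift the solution to a minimizer $y^+$ over $Y^+$. Either $\ell\ge0$ on $H+[-\gamma,\gamma]^p$, or $\ell(y^+)<0$. Thus a failed test exhibits a closed halfspace of invalid objects that contains the tested one.

The *candidates* are the points of $Q_\gamma$ and the affine functions with coefficients in $\gamma Z\cap[-2,2]$. There are at most $2^L$ tasks and at most $2^L$ candidates, where $L=O(\log(1/\varepsilon))$.

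**Proposition 2.1.**

(i) *If successfully tested objects settle all tasks, then the answers certify $v(Y)\le\alpha+\varepsilon$.*

(ii) *If $Y$ contains a cube of side $\varepsilon$ and $v(Y)\le\alpha$ has a certificate of length $m$, then at most $2m$ valid candidates suffice to settle all tasks.*

*Proof.* (i) Let $Y'$ be consistent with the answers, and let $y\in Y'$, $\lambda\in S$. Round $(y,\lambda)$ to $(\bar y,\bar\lambda)\in Q_\gamma\times S_\gamma$. If this pair is not a task, then $\varphi(y)\le\alpha+\varepsilon/2+\gamma$. Otherwise no tested function settles it, since $\bar y$ is within $\gamma$ of $Y'$. So some $z\in Y'$ settles it, and

$$\varphi(y)-\lambda(z-y)\le\alpha+\varepsilon/2+3\gamma\le\alpha+\varepsilon.$$

(ii) Let $o$ be the center of the cube and $\theta=\varepsilon/10$. For each point $z$ of the certificate, shrink the cube towards $z$ with ratio $\theta$. The image lies in $Y$ and has side at least $\gamma$. It therefore contains a valid candidate $z'$, and $\|z'-z\|_\infty\le\theta$.

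Discard the halfspaces of the certificate that contain $Q$. Write each of the others as $\{h\ge0\}$ with $\|\nabla h\|_1=1$, so that $|h(0)|\le1$ and $h(o)\ge\varepsilon/2$. Rounding the coefficients of $h+(p+2)\gamma$ gives a candidate $\ell$ with

$$h+\gamma\le\ell\le h+(2p+3)\gamma\quad\text{on }[-2,2]^p.$$

In particular $\ell$ is valid.

Suppose that none of these functions settles the task $(y,\lambda)$. Then $y'=(1-\theta)y+\theta o$ satisfies $h(y')\ge\theta\varepsilon/2-(2p+3)\gamma\ge0$ for every $h$, and $\varphi(y')>\alpha$. Apply Definition 2.1 to the convex hull of $y'$ and the points of the certificate. It yields a point $z$ of the certificate with $\varphi(y')-\lambda(z-y')\le\alpha$. Hence $\varphi(y)-\lambda(z'-y)\le\alpha+3\theta$, and $z'$ settles the task. □

The next algorithm combines centerpoint cuts with the weight doubling of Littlestone [10] and Clarkson [5].

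**Proposition 2.2.** *Let $\rho$ be admissible for $p$. Under the assumptions of Proposition 2.1(ii), a deterministic algorithm that is not given $m$ certifies $v(Y)\le\alpha+\varepsilon$ with $O(m^\rho\log(1/\varepsilon))$ queries.*

*Proof.* Suppose first that $m$ is known, and put $\kappa=c(32m)^{-\rho}$. Give every candidate weight $1$, and let $W$ denote the current total weight. While unsettled tasks remain, do the following.

(a) If the candidates settling some unsettled task weigh less than $W/(8m)$ in all, double their weights. No query is made.

(b) Otherwise, for one of the two kinds, at least half of the unsettled tasks are each settled by candidates of that kind of total weight at least $W/(16m)$. Let $W'\le W$ be the total weight of this kind. Apply Definition 2.2 to its normalized weights and to the uniform measure on unsettled tasks, with $\eta=W/(32mW')$.

Since $\rho\ge1$, we obtain a set $U$ of weight at least $\kappa W$ and a set $V$ containing at least a fraction $\kappa$ of the unsettled tasks. Every member of $U$ settles every member of $V$. Test a centerpoint of the weighted set $U$.

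- If it is valid, it settles all of $V$, being a convex combination of $U$.
- If not, set to zero the weights in the exhibited halfspace. This removes weight at least $\kappa W/(p+2)$.

There are at most $1+L/\kappa$ successful tests. Now suppose that $D$ doublings and $F$ failed tests have occurred. The valid candidates of Proposition 2.1(ii) never lose weight, and each step (a) doubles one of them. Therefore

$$2^{D/(2m)}\le W\le2^L\Big(1+\frac1{8m}\Big)^D\Big(1-\frac\kappa{p+2}\Big)^F\le2^{L+D/(4m)}\Big(1-\frac\kappa{p+2}\Big)^F.$$

Thus $D\le4mL$ and $F\le(p+2)L/\kappa$. The algorithm stops after $O(m^\rho L)$ queries, and Proposition 2.1(i) applies.

If $m$ is unknown, try $1,2,4,\dots$, abandoning a run when it exceeds these bounds or all weights vanish. □

**Remark.** Step (b) needs only a vector of large halfspace depth that settles many tasks. It can be found in the arrangement of the task hyperplanes and the hyperplanes spanned by candidates. For fixed $p$ the auxiliary work is then polynomial in $m$ and $1/\varepsilon$, and it does not involve $X$.

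## 3. THE DENSITY PROPERTY AND THE CASE OF FOUR CRITERIA

In this section $x$ and $a$ denote vectors of $R^{p+1}$. A *configuration* is a pair of finite sets $P\subset\{1\}\times R^p$, $A\subset R^{p+1}$ such that no $\langle x,a\rangle$ vanishes and no hyperplane through the origin contains $p+1$ vectors of $P$ or of $A$. Its graph joins $x$ to $a$ when $\langle x,a\rangle<0$. This is an incidence graph of points and halfspaces in $R^p$.

Put $\rho_p:=\max\{1,(\lfloor p/2\rfloor+1)/2\}$. By Chan and Har-Peled [4, Lemmas 3.10 and 3.12], such a graph with at most $n$ vertices on each side and no complete subgraph $K_{k,k}$ has

$$O\big(k^{1/\rho_p}n^{2-1/\rho_p}+kn\big)\tag{3.1}$$

edges, with a constant depending only on $p$.

**Proposition 3.1.** *Let $\rho\ge1$ and $c>0$. Suppose that for every $\eta>0$ and all large $n$, each configuration with $|P|=|A|=n$ and at least $\eta n^2$ edges contains $K_{k,k}$ with $k\ge c\eta^\rho n$. Then $\rho$ is admissible. In particular, $\rho_p$ is admissible.*

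*Proof.* Let $\mu,\nu,\eta$ be as in Definition 2.2. After a linear change of coordinates, the vectors $x$ with positive first coordinate carry at least half of the negative pairs. If their measure is $\beta$, conditioning on them gives density at least $\eta/(2\beta)$. Since $\beta(\eta/2\beta)^\rho\ge(\eta/2)^\rho$, it suffices to treat the conditioned measure.

Scale the first coordinate of each $x$ to $1$. Slightly increase the first coordinate of each $a$, so that zero products become positive and no other sign changes. Replace the atoms on each side by $n$ generic nearby copies, in numbers nearly proportional to their masses. A $K_{k,k}$ among the copies gives sets $U,V$ of measure at least $k/n-o(1)$ as $n\to\infty$. The last assertion follows from (3.1). □

**Proposition 3.2.** *Let $p=4$ and $0<\tau<1$. There is $\eta_0>0$ with the following property. If a configuration has $n$ vertices and edge set $E\ne\emptyset$, and every vertex set $T$ spans at most $|E|(|T|/n)^{1+\tau}$ edges, then $|E|\ge\eta_0n^2$.*

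*Proof.* Suppose there is a sequence of such configurations with $|E|/n^2\to0$. A *constant* is a positive number independent of the place in the sequence, and $o(1)$ refers to the sequence. A set is *large* if its measure is at least a constant.

We shall find a planar projection in which a large part of $A$ is nearly in convex position. This will let each $a$ locate many of its neighbors by a binary search with few errors, which contradicts the hypothesis.

*Step 1. Consequences of the hypothesis.* Let $\pi$ be the uniform probability measure on $E$, with marginals $\mu$ on $P$ and $\nu$ on $A$. Deleting one vertex shows that every degree is at least $|E|/n$. So every vertex has mass at least $1/n$, and

$$\pi(U\times V)\le(\mu(U)+\nu(V))^{1+\tau}\qquad(U\subset P,\ V\subset A).\tag{3.2}$$

For a constant $K\ge1$, fewer than $n/K$ vertices of one side have mass above $K/n$. Cutting the other side into at most $2K$ sets of size at most $n/K$ shows that their total mass is at most $8K^{-\tau}$. Hence $(\mu\times\nu)(E)\le K^2|E|/n^2+16K^{-\tau}$ for every $K$, and so

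$$\zeta:=(\mu\times\nu)(E)=o(1).\tag{3.3}$$

The neighborhood of a vertex has at least the mass of that vertex, so all masses are at most $\sqrt\zeta$. In particular every hyperplane through the origin has measure $o(1)$.

We need two facts, both valid also with the sides exchanged. In them $q,s\ge1$ are constants.

**(A)** *Let $U_1,\dots,U_q\subset P$ be disjoint, each of measure at most $2/q$. Let $E'$ be a set of edges at their union that joins each $a$ to at most $s$ of them. Then $\pi(E')\le32sq^{-\tau}$.*

Indeed, the $E'$-neighborhoods $V_i$ of the $U_i$ satisfy $\sum\nu(V_i)\le s$. Cut $V_i$ into at most $q\nu(V_i)+1$ sets of measure at most $2/q$. This covers $E'$ by at most $2sq$ rectangles, each of mass at most $(4/q)^{1+\tau}$ by (3.2).

**(B)** *Let $\pi(U\times V)\ge c$ for a constant $c$, and let $f:U\to R$ have level sets of measure $o(1)$. Then there are subsets $U_1,\dots,U_s$ of $U$ with $f(U_1)<\dots<f(U_s)$, a constant $c'$, and $V'\subset V$ with $\nu(V')\ge c'$, such that $\pi(U_i\times\{a\})\ge c'\nu(a)$ for all $a\in V'$ and all $i$.*

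To see this, take $q$ with $32sq^{-\tau}\le c/2$, and cut $U$ into $q$ consecutive $f$-intervals of measure at most $2/q$. For each $a\in V$ discard the edges to its $s$ heaviest intervals. By (A), mass at least $c/2$ remains. So the vertices $a$ retaining mass at least $c\nu(a)/4$ have measure at least $c/4$. Such an $a$ sends mass at least $c\nu(a)/(4q)$ to each of its $s$ heaviest intervals. Choose the most frequent set of $s$ intervals.

*Step 2. A planar projection.* We show that there are a two-dimensional subspace $B\subset R^5$, a large set $A^*\subset A$, and vectors $w_a\in B^\perp$ for $a\in A^*$, such that

$$\langle w_a,a\rangle<0,\qquad\nu\{a':\langle w_a,a'\rangle<0\}\le4\sqrt\zeta.\tag{3.4}$$

The points $x$ whose neighborhoods have measure at most $\sqrt\zeta$ form a set of measure $1-o(1)$. Apply (B) to this set, with $f(x)$ the second coordinate of $x$. For a fixed integer $l>16/\tau$ we get sets $P_{-l},\dots,P_l$ in increasing order of $f$, a set $A'$ and a constant $c'\le1$.

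Put $c=c'^2/4$. Repeatedly delete any $x$ with $\pi(\{x\}\times A')<c\mu(x)$, and any $a$ with $\pi(P_i\times\{a\})<c'\nu(a)/2$ for some $i$. The deletions of points remove edge mass at most $c$, and each deleted $a$ has lost at least $c'\nu(a)/2$ through them. So $A'$ loses measure at most $c'/2$. For the remaining sets, $\nu(A')\ge c$ and

$$\pi(\{x\}\times A')\ge c\mu(x),\qquad\pi(P_i\times\{a\})\ge c\nu(a)\qquad(x\in P_i,\ a\in A').\tag{3.5}$$

In particular $\mu(P_0)\ge c^2$.

Let $r$ be a large integer constant, and sample $r^2$ points independently from $\mu$. They are distinct with probability $1-o(1)$. The cone of vectors nonnegative on the sample is then pointed and has at most $r^8$ extreme rays, each orthogonal to four sample points. A ray $b$ defines the cap $\{x:\langle x,b\rangle<0\}$. The probability that some cap has measure above $1/r$ is at most $2r^8(1-1/r)^{r^2-4}\le1/2$.

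For an independent random edge $(x,a)$, the vector $a$ lies in the cone with probability $1-o(1)$, by (3.3). In that case $x$ lies in a cap. Thus for some sample the caps have measure at most $1/r$ and cover all but $o(1)$ of $P$. One of them, $D=\{x:\langle x,b\rangle<0\}$, satisfies

$$\mu(D)\le1/r,\qquad\mu(D\cap P_0)\ge r^{-9}.$$

Put $d_j=\mu(D\cap P_j)$, and let $i$ maximize $d_ir^{-\tau|i|/2}$. Then $|i|<l$, $d_i\ge r^{-9}$, and

$$d':=d_{i-1}+d_{i+1}\le\min\{2r^{\tau/2}d_i,\ 1/r\}.$$

Let $T$ consist of those $a\in A'$ for which all neighbors in $P_{i-1}$, or all neighbors in $P_{i+1}$, lie in $D$. By (3.5), the edges between $T$ and $D\cap(P_{i-1}\cup P_{i+1})$ have mass at least $c\nu(T)$. Hence $\nu(T)\le d'/c$, and (3.2) gives $c\nu(T)\le(2d'/c)^{1+\tau}$. For large $r$ it follows that

$$\nu(T)\le8c^{-3}r^{-\tau/2}d_i\le cd_i/2.$$

By (3.5) again, the edges between $D\cap P_i$ and $A'\setminus T$ have mass at least $cr^{-9}/2$.

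Apply (B) to these edges with $s=2$. We get a number $f_0$ and a large set $A^*\subset A'\setminus T$ whose members have neighbors in $D\cap P_i$ on both sides of $f=f_0$. They also have neighbors outside $D$ on both sides, in $P_{i-1}$ and $P_{i+1}$.

Define $b'$ by $\langle x,b'\rangle=f(x)-f_0$, and let $B$ be the span of $b,b'$. It is two-dimensional because $b'$ takes both signs on $D$. For the four neighbors just found, the pairs $(\langle x,b\rangle,\langle x,b'\rangle)$ lie in the four closed quadrants. Some convex combination $w_a$ of these neighbors therefore lies in $B^\perp$, and it satisfies (3.4).

*Step 3. Convex position.* Take a basis $h_0,h_1,h_2$ of $B^\perp$. After changing signs and passing to a large subset of $A^*$, we may assume that $\langle h_0,a\rangle>0$ and that $w_a$ has nonnegative $h_2$-coefficient for all $a\in A^*$. Represent $a$ by the planar point

$$\bar a=(\langle h_1,a\rangle,\langle h_2,a\rangle)/\langle h_0,a\rangle.$$

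Each $y\in B^\perp$ is then an affine function on the plane, whose sign at $\bar a$ is that of $\langle y,a\rangle$.

Call $a,a'$ *unrelated* if $\langle w_a,a'\rangle\ge0$ and $\langle w_{a'},a\rangle\ge0$. Evaluating $w_a$ gives the following fact.

**(C)** *If $a$ is unrelated to $a'$ and to $a''$, and the abscissa of $\bar a$ lies strictly between those of $\bar a'$ and $\bar a''$, then $\bar a$ lies strictly below the segment $\bar a'\bar a''$.*

Replacing $b$ by $-b$ if necessary, the edges between $U=\{x:\langle x,b\rangle>0\}$ and $A^*$ have at least constant mass. Rescale each $x\in U$ so that $\langle x,b\rangle=1$, and put $u(x)=\langle x,b'\rangle$.

Fix $s\ge4$ such that the binary entropy of $2/s$ is at most $\tau/2$. By (B), with the sides exchanged, there are classes $A_0,\dots,A_{s+1}\subset A^*$ in increasing order of abscissa, a set $U'\subset U$ and a constant $c_1$ with

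$$\mu(U')\ge c_1,\qquad\pi(\{x\}\times A_j)\ge c_1\mu(x)\quad(x\in U',\ 0\le j\le s+1).\tag{3.6}$$

*Step 4. Binary search.* Let $k$ be a large integer constant. Cut $U'$ into $3\cdot2^k$ consecutive $u$-intervals, of equal measure up to $o(1)$. The first, fourth, seventh, and so on are the leaves of a complete binary tree of depth $k$. Two unused intervals lie between the two subtrees of each inner node.

For each inner node, draw $z$ from the first and $z'$ from the second of these intervals, independently and according to $\mu$. For each $j$, draw uniformly random neighbors $a_j(z),a_j(z')\in A_j$ of $z$ and $z'$. By (3.6), the distributions of all drawn vertices are bounded by constant multiples of $\mu$ or $\nu$. By (3.3) and (3.4) we can therefore fix the draws so that:

- at each node, $z$ is adjacent to no $a_j(z')$, and $z'$ to no $a_j(z)$;
- the vertices adjacent to a drawn vertex, and the members of $A^*$ related to a drawn vertex, have measure $o(1)$.

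Call all other vertices *regular*.

At a node put $d=(z'-z)/(u(z')-u(z))$. Say that $a$ *points left* if $\langle d,a\rangle>0$, and *points right* otherwise. For a regular $x$ in a leaf of the left or the right subtree, define respectively

$$y=\frac{x-z}{u(z)-u(x)}+d\qquad\text{or}\qquad y=\frac{x-z'}{u(x)-u(z')}-d.$$

Then $y\in B^\perp$. Put $a_j=a_j(z)$ in the first case and $a_j=a_j(z')$ in the second. Both summands of $y$ are positive on $a_j$, so

$$\langle y,a_j\rangle>0\qquad(0\le j\le s+1).\tag{3.7}$$

On the other hand, let $a$ be a regular neighbor of $x$ that points away from the subtree of $x$. Then the first summand is negative on $a$ and the second is nonpositive. Thus $\langle y,a\rangle<0$.

We claim that $y$ is negative on regular members of at most two of the classes $A_1,\dots,A_s$.

- Suppose the $h_2$-coefficient of $y$ is nonpositive. By (C), each such member lies below $\bar a_0\bar a_{s+1}$, so $y$ is positive on it by (3.7).
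- Suppose the coefficient is positive, and $y$ is negative on regular $a\in A_i$ and $a'\in A_j$ with $j\ge i+2$. By (C), $\bar a_{i+1}$ lies below $\bar a\bar a'$. Then $\langle y,a_{i+1}\rangle<0$, contrary to (3.7).

A regular point $x$ in a leaf has $k$ ancestors. By the claim there is a class $A_{j(x)}$ such that every regular neighbor of $x$ in this class points away from $x$ at no more than $2k/s$ ancestors. Let $E'$ consist of all these edges. By (3.6),

$$\pi(E')\ge c_1^2/3-o(1).$$

For a given $a$, a leaf is determined by the set of levels at which its path disagrees with $a$. So $E'$ joins $a$ to at most $\sum_{i\le2k/s}\binom ki\le2^{k\tau/2}$ leaves. By (A), $\pi(E')\le32\cdot2^{-k\tau/2}$. As $c_1$ does not depend on $k$, this is a contradiction. □

**Theorem 3.1.** *Fix $p$. Let $\rho=\rho_p$, or let $\rho$ be any number greater than $1$ if $p=4$. Then $\rho$ is admissible for $p$.*

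*Consequently, under the normalization of Section 2, there is a deterministic algorithm with the following property. If $Y$ contains a cube of side $\varepsilon\le1/2$ and the bound $v(Y)\le\alpha$ has a certificate of length $m$, the algorithm certifies $v(Y)\le\alpha+\varepsilon$ with $O(m^\rho\log(1/\varepsilon))$ linear programs. The constant depends only on $p$ and $\rho$.*

*Proof.* By Propositions 2.2 and 3.1, only the case $p=4$ remains. Take a configuration with $n$ vertices on each side and at least $\eta n^2$ edges. Let $e(T)$ be the number of edges spanned by $T$, and choose $T$ maximizing $e(T)/|T|^{1+\tau}$. Then

$$|T|^{1-\tau}\ge\frac{e(T)}{|T|^{1+\tau}}\ge\frac{\eta n^2}{(2n)^{1+\tau}},\qquad\text{so}\qquad|T|\ge(\eta/4)^{1/(1-\tau)}n.$$

Proposition 3.2 applies to $T$ and gives $e(T)\ge\eta_0|T|^2$. By (3.1), $T$ contains $K_{k,k}$ with $k=\Omega(|T|)$. Hence $1/(1-\tau)$ is admissible for every $\tau\in(0,1)$. □

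## 4. LOWER BOUNDS FOR FIVE AND MORE CRITERIA

We now take $S=\{0\}$ and $\varphi$ nondecreasing. Then $v(Y)$ is both the maximum of $\varphi$ over $Y$ and the optimal value of (1.1), for every $Y$. The construction uses the lifting of slabs to halfspaces, known from lower bounds in range searching [1, 7].

**Theorem 4.1.** *Fix $t\ge3$ and $p\ge t(t+1)/2-1$. For every large $m$ there is a convex, nondecreasing, $1$-Lipschitz $\varphi$ with the following property. For every method using the queries of Section 2, there are a polytope $Y\subset Q$, containing a cube of side depending only on $p$, and correct answers such that*

(i) *the bound $v(Y)\le0$ has a certificate of length $m$;*

(ii) *the method needs $\Omega\big(m^{t/2}/(\log m)^{1+t/2}\big)$ queries to certify $v(Y)\le m^{-2}$.*

*For a randomized method,* (ii) *holds with probability at least $1/2$.*

*Proof.* Assume first that $p=t(t+1)/2-1$. Constants depend only on $p$. The outcome space will be the affine space of symmetric $t\times t$ matrices $A$ of trace $1$.

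Choose coordinates in which $-A_{11}$ has positive coefficients and $\{A\succeq-I\}\subset Q$. The functions $-u^TAu$ then have positive coefficients for all unit vectors $u$ in a closed cap $G$ of small radius $2\omega$ about the first unit vector. Let $\sigma$ be the uniform probability measure on $G$, and put

$$G(A):=\{u\in G:u^TAu<0\},\qquad w:=K\frac{\log m}m,\qquad\delta:=w^{t/2},$$

where $K$ is a large constant.

*The objective.* Let $\Xi$ be the set of unit vectors $\xi$ with $|\xi_1|\le\omega$. For $\xi\in\Xi$, the slab $\{u\in G:|u^T\xi|\le w\}$ has measure $\Omega(w)$. Let $M_\xi$ be a centerpoint of the distribution of $uu^T$ over this slab. Define

$$\varphi(A):=c_0\sup_{\xi\in\Xi}\big(-\langle M_\xi,A\rangle\big).$$

This function is convex and nondecreasing, and it is $1$-Lipschitz for a small constant $c_0$. Since $\xi^TM_\xi\xi\le w^2$, the matrices

$$A_\xi:=(1+2tw^2)\xi\xi^T-2w^2I\in Q$$

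satisfy $\varphi(A_\xi)\ge c_0w^2/2>m^{-2}$.

*The short certificate.* If $\varphi(A)>0$, the centerpoint property gives $\sigma(G(A))=\Omega(w)$. Draw $u_1,\dots,u_m$ independently from $\sigma$. The sets $G(A)$ have bounded VC-dimension. By the $\varepsilon$-net theorem [8], with probability at least $0.9$ the sample meets every one of them whose measure exceeds a constant times $(\log m)/m$. For large $K$, the $m$ *hidden inequalities* $u_i^TAu_i\ge0$ then imply $\varphi(A)\le0$.

*The polytope.* Call a nonzero symmetric matrix $M$ *round* if it is positive definite and $\det(M/\operatorname{tr}M)>c\delta^2$, where $c$ is a small constant. We claim that for each nonzero $M$ that is not round there is $A\succeq-I$ of trace $1$ with

$$\langle M,A\rangle<0,\qquad\sigma(G(A))\le\delta.\tag{4.1}$$

If $M$ is not positive semidefinite, a positive semidefinite $A$ of rank one will do. Otherwise let $\operatorname{tr}M=1$, and take $M'=M+\theta I$ with $\theta>0$ and $\det M'\le2c\delta^2$. The matrix $\tilde A=M'^{-1}-(t+1)I$ satisfies $\langle M,\tilde A\rangle\le-1$, and its trace is at least $t+1$ for large $m$. The segments from $0$ to $G(\tilde A)$ lie in an ellipsoid of volume $O(\sqrt{\det M'})$. So $A=\tilde A/\operatorname{tr}\tilde A$ satisfies (4.1) if $c$ is small.

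The matrices of norm $1$ that are not round form a compact set, so finitely many matrices $A$ suffice in (4.1). Let $Y_0$ be the convex hull of these matrices and of a fixed cube of positive definite matrices about $I/t$. It has two properties.

(a) Every $A\in Y_0$ has $\sigma(G(A))\le(p+1)\delta$. This follows from Carathéodory's theorem.

(b) An inequality valid for $Y_0$ excludes $A_\xi$ for only a fraction $O(\delta)$ of $\Xi$. Indeed, a nontrivial valid inequality reads $\langle M,A\rangle\ge0$ with $M$ round and $\operatorname{tr}M=1$. It excludes $A_\xi$ only if $\xi^TM\xi<2w^2$. This ellipsoid has volume $O(w^t/\delta)=O(\delta)$.

A hidden inequality excludes $A_\xi$ only if $|u_i^T\xi|<\sqrt2\,w$, that is, for a fraction $O(w)$ of $\Xi$. Put

$$Y:=\{A\in Y_0:u_i^TAu_i\ge0,\ i=1,\dots,m\}.$$

This polytope contains the fixed cube, and (i) holds with probability at least $0.9$.

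*The answers.* Maintain a set $J$ of revealed indices, initially empty. Let $Y_J$ be $Y_0$ cut by the inequalities indexed by $J$. A *trial* solves the current query over $Y_J$ by a fixed rule. If the solution $A$ violates hidden inequalities, add all their indices to $J$ and make another trial. Otherwise return this solution and its halfspace $H\supset Y_J$. This is a correct answer for $Y$.

Let $T=\lfloor c_1/(\delta\log m)\rfloor$ with a small constant $c_1$, and consider the first $2T$ trials. By (a), the union of their sets $G(A)$ has measure at most $1/2$. Given the past, the unrevealed $u_i$ are uniform outside the sets used so far. So each trial reveals at most $2(p+1)\delta m$ indices in expectation. By Markov's inequality, with probability at least $0.9$ we have

$$|J|=O(c_1/w)$$

after these trials. Since $t\ge3$, this is at most $T$ for large $m$. Each repeated trial reveals an index, so the first $T$ queries are answered within the $2T$ trials.

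By Farkas' lemma, each returned halfspace follows from one inequality valid for $Y_0$ together with the revealed inequalities. By (b), the first $T$ answers therefore exclude $A_\xi$ for a fraction of $\Xi$ that is at most

$$O(T\delta)+O(|J|w)=O(c_1)<1.$$

For a remaining $\xi$, the polytope $\operatorname{conv}(Y\cup\{A_\xi\})$ is consistent with these answers and has value greater than $m^{-2}$. Thus (i) and (ii) hold together with probability at least $0.8$. Averaging over the random bits of a method gives the randomized statement.

For larger $p$, multiply $Y_0$ and $Y$ by a unit cube, let $\varphi$ ignore the new coordinates, and use the points $(A_\xi,0)$. □

**Remark.** For $p=5$ and $\varepsilon=m^{-2}$, Theorems 3.1 and 4.1 show that $m^{3/2}$ linear programs are necessary and sufficient, up to logarithmic factors. They also show that the guarantee of Theorem 3.1 can hold for every $\rho>1$ if and only if $p\le4$.
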